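\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Dom}{{\rm Dom}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\kr}[1]{[\![#1]\!]}

\title{The regulator problem for quasilinear waves with high internal damping
and square integrable boundary controls: optimal feedback via systems with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
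We consider the regulator problem for the quasilinear equation
$\beta(v)''=\Delta v+\Delta v'$ on a smooth bounded domain of any dimension, with a
finite or infinite horizon. The control is the Dirichlet datum, and it is only required
to be square integrable.

First we assume that $\beta'$ is Lipschitz and lies between two positive constants. For
bounded initial states of any size we prove that optimal controls exist, that they are
H\"older continuous, and that they are exactly the bounded controls which obey a single
valued feedback law computed from the value function. The value function is the only
solution, in a specified class, of a Bellman equation which takes the place of the Riccati
equation. If $\beta$ is also analytic, then after the initial time the optimal
trajectories do not branch and the value function is differentiable along them.

Then we treat the Westervelt equation, $\beta(v)=v-kv^2$, for initial states which are
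small in a H\"older norm. Here the feedback yields the unique minimizer among all square
integrable weak solutions, whatever their size and whether or not they degenerate.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 49N35. Secondary 49L20,
35K59, 45K05.

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and
let $0<T\le+\infty$. This paper is concerned with the control system
\begin{subequations}\label{problem}
\begin{equation}\label{eq}
\beta(v)''=\Delta v+\Delta v'\quad\mbox{in }(0,T)\times\Omega,\qquad
\left\{\begin{array}{l}v(0)=v_0,\quad v'(0)=v_1,\\ v=u\ \mbox{ on }\Gamma,\end{array}\right.
\end{equation}
and with the problem
\begin{equation}\label{cost}
\min_{u\in L^2(0,T;U)}\ \int_0^T\left[\|v(t)\|_H^2+\|u(t)\|_U^2\right]\dd t,\qquad
H=L^2(\Omega),\quad U=L^2(\Gamma).
\end{equation}
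\end{subequations}

The linear case $\beta(v)=v$ was studied in~\cite{LPT}. Pandolfi~\cite{P} recently gave a
new solution of it: he converts~(\ref{eq}) to a heat equation with memory, and he obtains
the optimal control as a feedback defined by a Riccati operator. The equation which is used
for high intensity ultrasound is nonlinear. It is the Westervelt equation
$\beta(v)=v-kv^2$, in which $v$ is the pressure. Bucci and Lasiecka~\cite{BL} point out
that the optimal controls known for this model are smooth and in open loop form, while the
applications call for $L^2$ controls in feedback form. They present the linear theory as a
necessary step towards the nonlinear one.

Here we construct the optimal feedback for the nonlinear problem. We do this for the
Westervelt equation with small data, and for bounded data of any size under the following
condition.

\begin{Assumption}\label{ass}
$\beta\in C^1(\R)$, $\beta(0)=0$, $\beta'(0)=1$, the derivative $\beta'$ is Lipschitz and
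$0<a_0\le\beta'\le a_1$. We put $\phi=\beta^{-1}$.
\end{Assumption}

An analytic example is $\beta(v)=v-kv^2/(1+k^2v^2)$, which differs from the Westervelt law
by terms of fourth order.

With an $L^2$ control the leading coefficient $\beta'(v)$ is merely measurable, so the
semigroup estimate of the input operator, on which the linear theory rests, is lost.
Moreover the cost need not be convex. Our starting point is that the transformation
of~\cite{P} can still be performed, and that the adjoint of the resulting equation is
parabolic \emph{in nondivergence form}. The optimal control is the normal derivative of the
adjoint state. By a theorem of Krylov, this normal derivative is H\"older continuous even
when the coefficient is only measurable. This fact replaces the semigroup estimate.
The earlier results, and the origin of the tools we use, are discussed in
Sect.~\ref{sec:comp}.

\subsection{Summary of the results}

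Assumption~\ref{ass} is in force in Steps 1--4.

\subsubsection*{Step 1: Eq.~(\ref{eq}) is well posed for square integrable controls}
We rewrite~(\ref{eq}) as a nonlinear heat equation with memory, whose state $S$ is a pair
of functions on $\Omega$. The state is bounded if, for example, $v_0\in C(\overline\Omega)$
and $v_1\in L^\infty(\Omega)$. Theorem~\ref{T:wp} gives well posedness, with $L^2$ and
$L^\infty$ estimates which are uniform in time.

\subsubsection*{Step 2: the optimal controls and the dissipation equality}
For every bounded initial state, optimal controls exist and all of them are H\"older
continuous (Theorem~\ref{T:opt}). Let $W$ be the value function and let $\FF(t,S)$ be the
set of the initial values of the controls which are optimal from the state $S$ at time $t$.
Theorem~\ref{T:diss} states that the cost of any bounded control is
\[
J(\tau,S;u)=W(\tau,S)+\int_\tau^T\dist_U\bigl(u(t),\FF(t,S(t))\bigr)^2\dd t .
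\]
This is a nonlinear form of the completion of the square.

\subsubsection*{Step 3: the feedback law and the Bellman equation}
Let $B$ be the (unbounded) input operator. For a bounded initial state of any size, a
bounded control is optimal if and only if, at almost every time, the derivative of $W$ in
the directions of $B$ exists and
\[
u(t)=-\tfrac12B^*\nabla W(t,S(t))
\]
(Theorem~\ref{T:feed}). The function $W$ solves a Bellman equation at every bounded state.
It is the only nonnegative solution which satisfies a continuity and terminal condition and
a bound on the gain (Theorem~\ref{T:hjb}).

\subsubsection*{Step 4: analytic nonlinearities}
If $\beta$ is analytic, the optimal controls of bounded states are analytic in time in the
open time interval. It follows that, after the initial time, an optimal trajectory visits
only states at which the optimal control is unique and $W$ is Fr\'echet differentiable
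(Theorem~\ref{T:an}).

\subsubsection*{Step 5: the Westervelt equation}
The law $v-kv^2$ is not monotone, and we minimize over \emph{all} pairs
$(u,v)\in L^2\times L^2$ which solve the equation weakly. If the initial state is small in
a H\"older norm, with a threshold independent of $T$, there is exactly one minimizer. It is
given by a H\"older continuous feedback, and $W$ is convex near the origin
(Theorem~\ref{T:west}).

\section{The solutions of~(\ref{eq}) and their estimates}\label{sec:sol}

Assumption~\ref{ass} holds in Sects.~\ref{sec:sol}--\ref{sec:feed}. We fix an initial time
$\tau\in[0,T)$ and put $Q=(\tau,T)\times\Omega$, $\Sigma=(\tau,T)\times\Gamma$. The norms
of $H$ and $U$ are denoted $\|\cdot\|$, and those of $L^2(Q)$ and $L^2(\Sigma)$ are denoted
$\|\cdot\|_2$. A \emph{bounded control} is an element of
$L^2(\Sigma)\cap L^\infty(\Sigma)$. H\"older norms in $(t,x)$ refer to the parabolic
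distance. Constants depend on $\Omega$, on $\beta$ and on their subscripts, but not on
$\tau$ or $T$.

We denote by $A$ the Dirichlet Laplacian in $H$, by $D$ the harmonic extension and by $\nu$
the outer normal, so that $\la Du,A\varphi\ra=\la u,\partial_\nu\varphi\ra$ for
$\varphi\in\Dom A$.

\subsection{The state and the weak solutions}

We repeat the computation of~\cite{P} in the nonlinear case. If $v$ is a smooth solution
of~(\ref{eq}), then $y=\beta(v)'-\Delta v-\beta(v)$ satisfies $y'=-y-\beta(v)$. Hence
\[
\beta(v)'=\Delta v+\beta(v)-\int_\tau^te^{-(t-s)}\beta(v(s))\dd s+e^{-(t-\tau)}y(\tau).
\]
The kernel is exponential, so the single function $g=A^{-1}y$ carries the whole memory.
With $m=\beta(v)$ we get
\begin{equation}\label{sys}
m'=A(v+g-Du)+m,\qquad g'=-g-A^{-1}m .
\end{equation}
The \emph{state} is $S=(m,g)$ and the \emph{input operator} is $B=(-AD,0)$. We use the
spaces
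\[
X=H^{-1}(\Omega)\times H\ \mbox{ with norm }|S|,\qquad
X_\infty=L^\infty(\Omega)\times L^\infty(\Omega)\ \mbox{ with norm }\|S\|_\infty .
\]
The data in~(\ref{eq}) correspond to
\begin{equation}\label{data}
m=\beta(v_0),\qquad g=A^{-1}\bigl(\beta'(v_0)v_1-\beta(v_0)\bigr)-v_0+D(v_0|_\Gamma).
\end{equation}

Let $\HH=H^1(\tau,\infty;H)\cap L^2(\tau,\infty;\Dom A)$. To each $q\in\HH$ we associate
\begin{equation}\label{r}
r(t)=\int_t^\infty e^{t-s}q(s)\dd s,\qquad
\pi(q)=\bigl(q(\tau),\Delta r(\tau)\bigr)\in H^1_0(\Omega)\times H=X'.
\end{equation}
Thus $q=r-r'$ and $r''=r-q-q'$, and $\pi:\HH\to X'$ is continuous. A \emph{test function}
is a smooth $q$ which vanishes on $\Gamma$ and has compact support in
$[\tau,T)\times\overline\Omega$. Multiplication of~(\ref{eq}) by $r$ leads to the following
definition.

\begin{Definition}\label{D:sol}
Let $S\in X$ and $u\in L^2(\Sigma)$. A function $v\in L^2(Q)$ is a \emph{solution} with
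initial state $S$ and control $u$ if, for every test function $q$,
\begin{equation}\label{weak}
\int_Q\bigl[\beta(v)r''-v\Delta q\bigr]+\int_\Sigma u\,\partial_\nu q=\la S,\pi(q)\ra .
\end{equation}
\end{Definition}

By density, (\ref{weak}) holds for every $q\in\HH$ which vanishes for $t\ge T$. Given $v$,
$u$ and $S=(m_\tau,g_\tau)$, define $\omega$ and $h$ by
\begin{equation}\label{int}
\omega'=v-Du+h,\quad h'=v-Du,\qquad \omega(\tau)=A^{-1}m_\tau,\quad
h(\tau)=g_\tau+A^{-1}m_\tau .
\end{equation}
Two integrations by parts turn~(\ref{weak}) into
$\int\la A^{-1}\beta(v)-\omega,\Delta r''\ra\dd t=0$. So $v$ is a solution if and only if
$A\omega=\beta(v)$. In that case $\omega$ is continuous in $H^1_0(\Omega)$, and the
\emph{trajectory} $S(t)=(A\omega(t),h(t)-\omega(t))$ is continuous in $X$ and
satisfies~(\ref{sys}). It is clear from~(\ref{int}) that solutions can be restricted to
subintervals and concatenated.

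\subsection{The adjoint equation}

A \emph{coefficient} is a measurable function $a$ on $(\tau,\infty)\times\Omega$ with
$a_0\le a\le a_1$. When $T<\infty$ we extend coefficients by $1$, and controls and sources
by $0$, for $t>T$. Consider
\begin{equation}\label{lin}
az'-\Delta z=F,\qquad z(\tau)=z_0\in H_0^1(\Omega),\qquad
z|_\Gamma=u\in C_c^\infty((\tau,\infty)\times\Gamma).
\end{equation}
For $F\in L^2$, the multiplier $(z-Du)'$ and the method of continuity give a unique solution
with $z-Du\in\HH$. If $a_n\to a$ a.e., the solutions converge in $\HH$, because $z_n-z$ has
the source $(a-a_n)z'$. Hence an estimate which holds for smooth $a$, and which depends on
$a$ only through $a_0$ and $a_1$, holds for every coefficient. The same is true on bounded
intervals and with time reversed. We need the maximum principle, the Krylov--Safonov
estimate and Krylov's boundary estimate; see~\cite{KS,Kr}, \cite[Ch.~VII]{Lie}
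and~\cite{Wa}.

\begin{Theorem}\label{T:K}
There is $\alpha\in(0,1)$, depending only on $\Omega$, $a_0$, $a_1$, such that the solution
of~(\ref{lin}) with bounded $F$ and $z_0$ has the following properties.
\begin{enumerate}
\item\label{K1} $\|z(t)\|_\infty\le\max\{\|z_0\|_\infty,\|u\|_\infty\}
+\int_\tau^t\|F(s)/a(s)\|_\infty\dd s$.
\item\label{K2} If $z_0=0$ and $u=0$ then $\kr z\le C\|F\|_\infty$, where
\[
\kr z=\|z\|_{C^\alpha}+\|\partial_\nu z\|_{C^\alpha}
+\sup s^{-1-\alpha}\bigl|z(t,x-s\nu(x))+s\,\partial_\nu z(t,x)\bigr| .
\]
The supremum is over $t\ge\tau$, $x\in\Gamma$ and $0<s<s_0(\Omega)$.
\item\label{K3} Let $\tau<t_0<t_1<t_2$. Some H\"older norm of $z$ on
$[t_1,t_2]\times\overline\Omega$ is bounded in terms of $\|z\|_\infty$, $\|F\|_\infty$,
$t_1-t_0$ and any given H\"older norm of $u$ on $[t_0,t_2]\times\Gamma$.
\end{enumerate}
\end{Theorem}

Statement~\ref{K2} is uniform in time because $|z|\le-\|F\|_\infty A^{-1}1$ by comparison.
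We often combine it with the elementary inequality
\begin{equation}\label{interp}
\|\varphi\|_\infty\le\eps\|\varphi\|_{C^\alpha}+C_\eps\sup_t\|\varphi\|_{L^2((t,t+1)\times\Omega)},
\end{equation}
which holds on cylinders of length at least one, and also with $\Gamma$ in place of
$\Omega$.

\begin{Lemma}\label{L:adj}
Let $a$ be a coefficient with $\|a-1\|_2\le R$ and let $f\in L^2(Q)$. There is a unique
$q=q[a,f]\in\HH$ such that
\begin{equation}\label{adj}
ar''-\Delta q=f,\qquad\mbox{that is,}\qquad -aq'-\Delta q=f+a(q-r).
\end{equation}
It vanishes for $t\ge T$, and
\begin{equation}\label{adjest}
\|q\|_\HH\le C_R\|f\|_2,\qquad \kr q\le C_R\|f\|_\infty,\qquad
\|\partial_\nu q\|_\infty\le\eps\|f\|_\infty+C_{\eps,R}\|f\|_2 .
\end{equation}
If $\|a_n-a\|_2+\|f_n-f\|_2\to0$ then $q[a_n,f_n]\to q[a,f]$ in $\HH$. If in addition
$\sup_n\|f_n\|_\infty<\infty$, the normal derivatives converge uniformly.
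\end{Lemma}

The proof is in Appendix~\ref{A:adj}.

Let $v$ and $\tilde v$ be solutions with data $(S,u)$ and $(\tilde S,\tilde u)$. Their
\emph{secant coefficient} $a=\int_0^1\beta'(v+s(\tilde v-v))\dd s$ satisfies
$\beta(\tilde v)-\beta(v)=a(\tilde v-v)$ and $|a-1|\le C(|v|+|\tilde v|)$. We subtract the
two identities~(\ref{weak}) and find, for every $f\in L^2(Q)$,
\begin{equation}\label{dual}
\la\tilde v-v,f\ra+\la\tilde u-u,\partial_\nu q\ra=\la\tilde S-S,\pi(q)\ra,\qquad q=q[a,f].
\end{equation}
This identity is the basis of the next theorem, which is proved in Appendix~\ref{A:wp}.

\begin{Theorem}\label{T:wp}
Let $S\in X$ and $u\in L^2(\Sigma)$.
\begin{enumerate}
\item\label{wp1} There is a unique solution, and
$\|v\|_2+\sup_t|S(t)|\le C(|S|+\|u\|_2)$. The map $(S,u)\mapsto v\in L^2(Q)$ is Lipschitz
on bounded sets.
\item\label{wp2} If $S\in X_\infty$ and $u$ is bounded, then
$\sup_t\|S(t)\|_\infty\le C(\|S\|_\infty+\|u\|_\infty)$, and $v(t)=\phi(m(t))$ is right
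continuous in $H$.
\item\label{wp3} If in addition $u$ is H\"older continuous, then $t\mapsto S(t)\in X_\infty$
is locally H\"older continuous on $(\tau,T)$.
\end{enumerate}
\end{Theorem}

\section{The regulator problems on $[\tau,T)$ and the regularity of the optimal controls}

We put
\[
J(\tau,S;u)=\|v\|_2^2+\|u\|_2^2,\qquad W(\tau,S)=\inf_{u\in L^2(\Sigma)}J(\tau,S;u).
\]
The control $u=0$ shows that $W(\tau,S)\le C|S|^2$. The choice $f=(v+\tilde v)/2$
in~(\ref{dual}) gives an exact formula for the difference of two costs:
\begin{equation}\label{key}
\begin{gathered}
J(\tau,\tilde S;\tilde u)-J(\tau,S;u)
=\la\tilde u-u,\tilde u+u-2\partial_\nu\bar q\ra+2\la\tilde S-S,\pi(\bar q)\ra,\\
\bar q=q\bigl[a,(v+\tilde v)/2\bigr].
\end{gathered}
\end{equation}

\begin{Remark}\label{R:conv}
Suppose that $(S,u)$ and $(\tilde S,\tilde u)$ converge in $X\times L^2(\Sigma)$ to the same
limit, whose solution is $v^*$. By Theorem~\ref{T:wp} and Lemma~\ref{L:adj},
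$\bar q\to q[\beta'(v^*),v^*]$ in $\HH$. If the states and the controls stay bounded in the
supremum norm, then $\partial_\nu\bar q$ converges uniformly.
\end{Remark}

\begin{Theorem}\label{T:opt}
\begin{enumerate}
\item Let $S\in X$. Every minimizing sequence has a subsequence which converges in
$L^2(\Sigma)$ to an optimal control. Every optimal control $u^+$, with solution $v^+$,
satisfies
\begin{equation}\label{pmp}
u^+=\partial_\nu q^+,\qquad q^+=q[\beta'(v^+),v^+].
\end{equation}
\item Let $S\in X_\infty$ and $|S|\le R$. For every optimal control and every $\eps>0$,
\begin{equation}\label{gain}
\|u^+\|_\infty\le\eps\|S\|_\infty+C_{\eps,R}|S|,\qquad
\|v^+\|_\infty+\|u^+\|_{C^\alpha}+\kr{q^+}\le C_R\|S\|_\infty .
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $u_n\rightharpoonup u$ in $L^2(\Sigma)$, with solutions $v_n$ and $v$. Let
$I=(\tau,t_1)$, $t_1<T$. We use~(\ref{dual}) with $f=(v_n-v)1_I$:
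\[
\|v_n-v\|^2_{L^2(I;H)}=-\la u_n-u,\partial_\nu q_n\ra .
\]
The functions $q_n$ are bounded in $\HH$ and vanish for $t\ge t_1$. By the Aubin--Lions
lemma, the $\partial_\nu q_n$ lie in a compact subset of $L^2(\Sigma)$. Hence
\begin{equation}\label{wtos}
u_n\rightharpoonup u\quad\Longrightarrow\quad v_n\to v\ \mbox{ in }L^2(\tau,t_1;H)
\ \mbox{ for every }t_1<T .
\end{equation}
So each of the two terms of the cost is weakly lower semicontinuous. A weak limit of a
minimizing sequence is therefore optimal, and the norms of the controls converge. This
gives strong convergence. To get~(\ref{pmp}), use~(\ref{key}) for $u^+$ and $u^++s\xi$,
divide by $s$ and apply Remark~\ref{R:conv}.

Now let $S\in X_\infty$. Let $u_\lambda$ be the truncation of $u^+$ at the levels
$\pm\lambda$, $\lambda>0$, and let $v_\lambda$ be its solution. The $L^2$ norms of $u^+$,
$u_\lambda$, $v^+$, $v_\lambda$ are at most $C|S|$. We have
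$(u^+)^2-u_\lambda^2\ge2\lambda|u^+-u_\lambda|$ and
$(v^+)^2-v_\lambda^2\ge2(v^+-v_\lambda)v_\lambda$. Hence~(\ref{dual}) with $f=v_\lambda$
gives
\[
0\ge J(\tau,S;u^+)-J(\tau,S;u_\lambda)
\ge2\bigl(\lambda-\|\partial_\nu q[a,v_\lambda]\|_\infty\bigr)\|u^+-u_\lambda\|_{L^1(\Sigma)} .
\]
If $\lambda<\|u^+\|_\infty$ the last factor is positive. Then~(\ref{adjest}) and
Theorem~\ref{T:wp} yield
\[
\lambda\le\eps\|v_\lambda\|_\infty+C_{\eps,R}\|v_\lambda\|_2
\le C\eps(\|S\|_\infty+\lambda)+C_{\eps,R}|S| .
\]
As $\eps$ is arbitrary, the first inequality in~(\ref{gain}) follows. The second is a
consequence of Theorem~\ref{T:wp}, (\ref{adjest}) and~(\ref{pmp}).
\end{proof}

In particular, for $S\in X_\infty$ the set
\[
\FF(\tau,S)=\{u^+(\tau):\ u^+\mbox{ is optimal for }(\tau,S)\}
\]
is well defined, nonempty and compact in $C(\Gamma)$.

\section{The dissipation equality and the value function}

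\begin{Theorem}\label{T:diss}
Let $S\in X_\infty$ and let $u$ be a bounded control. The function
\[
G(t)=\int_\tau^t\left[\|v(s)\|^2+\|u(s)\|^2\right]\dd s+W(t,S(t))
\]
is Lipschitz on $[\tau,T)$. At every right Lebesgue point $t$ of $u:[\tau,T)\to U$, its
right derivative is $\dist_U(u(t),\FF(t,S(t)))^2$. Consequently
\begin{equation}\label{diss}
J(\tau,S;u)=W(\tau,S)+\int_\tau^T\dist_U\bigl(u(t),\FF(t,S(t))\bigr)^2\dd t .
\end{equation}
\end{Theorem}

\begin{proof}
Fix $t$. We write $J(\cdot)=J(t,S(t);\cdot)$ and $I_\eps=(t,t+\eps)$. Then
\begin{equation}\label{incr}
G(t+\eps)-G(t)=\min\{J(z):\ z=u\mbox{ on }I_\eps\}-W(t,S(t))\ge0 .
\end{equation}
All the states and controls which appear below are bounded, in $L^2$ and in $L^\infty$,
uniformly in $t$ and $\eps$. This follows from Theorems~\ref{T:wp} and~\ref{T:opt}.

Let $u^+$ be optimal for $(t,S(t))$. Suppose that two controls $z_\eps$ and $\tilde z_\eps$
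agree after $t+\eps$, and that $z_\eps=u$, $\tilde z_\eps=u^+$ on $I_\eps$.
By~(\ref{key}),
\begin{equation}\label{needle}
J(z_\eps)-J(\tilde z_\eps)=\int_{I_\eps}\la u-u^+,u+u^+-2\partial_\nu\bar q_\eps\ra\dd s\le C\eps .
\end{equation}
If both controls tend to $u^+$ in $L^2$, then $\partial_\nu\bar q_\eps\to u^+$ uniformly, by
Remark~\ref{R:conv} and~(\ref{pmp}). Since $u^+$ is continuous, at a right Lebesgue point
we get
\begin{equation}\label{needle2}
J(z_\eps)-J(\tilde z_\eps)=\eps\|u(t)-u^+(t)\|^2+o(\eps).
\end{equation}

For the upper bound we choose $\tilde z_\eps=u^+$. Then
$G(t+\eps)-G(t)\le J(z_\eps)-J(\tilde z_\eps)$. So $G$ is Lipschitz by~(\ref{needle}). As
$u^+$ is any optimal control, (\ref{needle2}) bounds the upper right derivative by the
square of the distance.

For the lower bound we let $z_\eps$ be a minimizer in~(\ref{incr}), namely $u$ followed by a
control which is optimal for $(t+\eps,S(t+\eps))$. Since $G$ is continuous,
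$J(z_\eps)\to W(t,S(t))$. So every sequence $\eps\to0$ has a subsequence along which
$z_\eps$ tends to some optimal control $u^+$. We define $\tilde z_\eps$ with this $u^+$.
Then $G(t+\eps)-G(t)\ge J(z_\eps)-J(\tilde z_\eps)$, and~(\ref{needle2}) gives the opposite
inequality.

Finally $0\le W(t,S(t))\le J(t,S(t);u)\to0$ as $t\to T$, and~(\ref{diss}) follows.
\end{proof}

\subsection{The derivative of the value function in the directions of the input}

We want to recover $\FF$ from $W$. The vector $B\xi$ is not a state, so we approximate it by
boundary layers. For $\xi\in C(\Gamma)$ let $B_\eps\xi=(\mu_\eps,0)$, where
\[
\mu_\eps(x-s\nu(x))=2\eps^{-2}\xi(x)\quad(x\in\Gamma,\ 0<s<\eps),\qquad
\mu_\eps=0\ \mbox{ elsewhere}.
\]
Integration in normal coordinates gives
\begin{equation}\label{layer}
\bigl|\la B_\eps\xi,\pi(q)\ra+\la\xi,\partial_\nu q(\tau)\ra\bigr|
\le C\eps^\alpha\|\xi\|_\infty\kr q .
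\end{equation}
In this sense $B_\eps\xi\to B\xi$. We define
\[
\partial_BW(\tau,S;\xi)=\lim_{\eps\to0^+}\ \lim_{s\to0^+}
\frac{W(\tau,S+sB_\eps\xi)-W(\tau,S)}{s}.
\]
If $\partial_BW(\tau,S;\xi)=\la\xi,\psi\ra$ for some $\psi\in U$ and all $\xi\in C(\Gamma)$,
we say that \emph{$B^*\nabla W(\tau,S)$ exists} and is equal to $\psi$.

\begin{Theorem}\label{T:der}
\begin{enumerate}
\item Let $S\in X$. As $\Xi\to0$ in $X$,
\begin{equation}\label{dansk}
W(\tau,S+\Xi)=W(\tau,S)+2\min_{u^+}\la\Xi,\pi(q^+)\ra+o(|\Xi|),
\end{equation}
where $u^+$ ranges over the optimal controls for $(\tau,S)$. If there is only one, then
$W(\tau,\cdot)$ is Fr\'echet differentiable at $S$, with gradient $2\pi(q^+)$.
\item Let $S\in X_\infty$. Then $\partial_BW(\tau,S;\xi)$ exists for every $\xi$ and equals
$-2\max_{\varphi\in\FF(\tau,S)}\la\xi,\varphi\ra$. Hence $B^*\nabla W(\tau,S)$ exists if and
only if $\FF(\tau,S)$ has one element, and this element is $-\frac12B^*\nabla W(\tau,S)$.
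\end{enumerate}
\end{Theorem}

\begin{proof}
The optimal controls form a compact subset of $L^2(\Sigma)$, on which $q^+$ is continuous.
Let $\Xi_n\to0$. Let $u_n$ attain the minimum in~(\ref{dansk}) for $\Xi_n$, and let
$\tilde u_n$ be optimal for $S+\Xi_n$. Then
\begin{multline*}
J(\tau,S+\Xi_n;\tilde u_n)-J(\tau,S;\tilde u_n)\le W(\tau,S+\Xi_n)-W(\tau,S)\\
\le J(\tau,S+\Xi_n;u_n)-J(\tau,S;u_n).
\end{multline*}
The cost is Lipschitz on bounded sets, so $\tilde u_n$ is a minimizing sequence for $S$.
Along a subsequence, $u_n$ and $\tilde u_n$ converge to optimal controls, with adjoint states
$q^+$ and $\tilde q^+$. By~(\ref{key}) and Remark~\ref{R:conv}, the left side is
$2\la\Xi_n,\pi(\tilde q^+)\ra+o(|\Xi_n|)$ and the right side is
$2\la\Xi_n,\pi(q^+)\ra+o(|\Xi_n|)$. The adjoint state of $u_n$ tends to $q^+$ too. This
proves~(\ref{dansk}).

The formula for $\partial_BW$ follows from~(\ref{dansk}), (\ref{layer}) and the uniform bound
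on $\kr{q^+}$ in~(\ref{gain}). It is linear in $\xi$ exactly when the maximum and the minimum
of $\la\xi,\cdot\ra$ over $\FF(\tau,S)$ agree for every $\xi$.
\end{proof}

\section{The synthesis of the optimal controls and the Bellman equation}\label{sec:feed}

\subsection{The feedback law}

\begin{Theorem}\label{T:feed}
Let Assumption~\ref{ass} hold and let $S\in X_\infty$.
\begin{enumerate}
\item If $u$ is optimal for $(\tau,S)$, then $B^*\nabla W(t,S(t))$ exists for every
$t\in(\tau,T)$ and
\begin{equation}\label{feed}
u(t)=-\tfrac12B^*\nabla W(t,S(t)).
\end{equation}
\item Conversely, a bounded control which satisfies~(\ref{feed}) for a.e.\ $t\in(\tau,T)$
is optimal in the whole of $L^2(\Sigma)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $u$ be optimal, let $t\in(\tau,T)$ and let $z$ be optimal for $(t,S(t))$. The control
which equals $u$ before $t$ and $z$ after $t$ is optimal for $(\tau,S)$. It is continuous by
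Theorem~\ref{T:opt}, so $z(t)=u(t)$. Thus $\FF(t,S(t))=\{u(t)\}$, and Theorem~\ref{T:der}
gives~(\ref{feed}). Conversely, (\ref{feed}) and Theorem~\ref{T:der} imply that the integral
in~(\ref{diss}) is zero.
\end{proof}

\subsection{The equation which determines the value function}

Let $w$ be a function on $[0,T)\times X_\infty$ and let $\xi\in C(\Gamma)$. We denote by
$\mathcal D_\xi w(t,S)$ the lower right Dini derivative of $s\mapsto w(s,S(s))$ at $s=t$,
along the trajectory which starts from $S$ at time $t$ with the constant control $\xi$.

\begin{Theorem}\label{T:hjb}
Under Assumption~\ref{ass}, $W$ is the unique function
$w:[0,T)\times X_\infty\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item\label{h1} Along every trajectory with bounded initial state and bounded control,
$w(t,S(t))$ is continuous and tends to $0$ as $t\to T$.
\item\label{h2} For every $t\in[0,T)$ and every $S=(m,g)\in X_\infty$,
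\begin{equation}\label{hjb}
\min_{\xi\in C(\Gamma)}\bigl\{\mathcal D_\xi w(t,S)+\|\xi\|^2\bigr\}+\|\phi(m)\|^2=0 .
\end{equation}
\item\label{h3} For all $\eps,R>0$ there is $K$ such that, whenever $|S|\le R$, the minimum
is attained at some $\xi$ with $\|\xi\|_\infty\le\eps\|S\|_\infty+K$.
\end{enumerate}
Wherever $B^*\nabla W$ exists we have
\begin{equation}\label{ricc}
\mathcal D_0W(t,S)-\tfrac14\|B^*\nabla W(t,S)\|^2+\|\phi(m)\|^2=0 .
\end{equation}
\end{Theorem}

\begin{proof}
Theorem~\ref{T:diss} gives property~\ref{h1} for $W$. Together with the right continuity of
$v$, it also gives
\[
\mathcal D_\xi W(t,S)+\|\xi\|^2+\|\phi(m)\|^2=\dist_U(\xi,\FF(t,S))^2 .
\]
This implies~(\ref{hjb}) and~(\ref{ricc}). Property~\ref{h3} is contained in~(\ref{gain}).

Let $w$ have the three properties, fix $(\tau,S)$, and define $G_w$ as $G$ was defined, with
$w$ in place of $W$. For a compactly supported step control with values in $C(\Gamma)$, the
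function $G_w$ is continuous and its lower right Dini derivative is nonnegative. So $G_w$ is
nondecreasing and $w(\tau,S)\le J(\tau,S;u)$. These controls are dense, hence $w\le W$.

For the opposite inequality, fix $t_1\in(\tau,T)$, $\delta>0$ and a large $\Lambda$.
Consider the controls $u$, defined on an interval $[\tau,s)$ with $s\le t_1$, for which
\[
\|u\|_\infty\le\Lambda,\qquad G_w(s)\le w(\tau,S)+\delta(s-\tau).
\]
We order them by extension. By continuity every chain has an upper bound, so there is a
maximal element. Since $w\ge0$, we have $\|u\|_2^2\le w(\tau,S)+\delta(t_1-\tau)$. By
Theorem~\ref{T:wp}, $|S(s)|\le R$ with $R$ independent of $\Lambda$, and
$\|S(s)\|_\infty\le C(\|S\|_\infty+\Lambda)$. We use property~\ref{h3} with $\eps=1/(2C)$
and take $\Lambda\ge\|S\|_\infty+2K$. Then~(\ref{hjb}) has a minimizer $\xi$ at $(s,S(s))$
with $\|\xi\|_\infty\le\Lambda$. If $s<t_1$, the maximal element could be extended by the
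constant $\xi$ for a suitable short time. So $s=t_1$, and
\[
\int_\tau^{t_1}\left[\|v\|^2+\|u\|^2\right]\dd t\le w(\tau,S)+\delta(t_1-\tau).
\]
Let $t_1\to T$ and $\delta(t_1-\tau)\to0$. By~(\ref{wtos}), a weak limit of these controls
(extended by zero) has cost at most $w(\tau,S)$. Hence $W\le w$.
\end{proof}

\begin{Remark}
If $\beta(v)=v$ then $W=\la P(t)S,S\ra$, the law~(\ref{feed}) reads $u=-B^*P(t)S$,
and~(\ref{ricc}) is the Riccati equation. Property~\ref{h3} plays the part of the
boundedness of $B^*P$ in the usual uniqueness theorems for Riccati equations.
\end{Remark}

\subsection{Analytic nonlinearities: optimal trajectories do not branch}

\begin{Theorem}\label{T:an}
Let Assumption~\ref{ass} hold and let $\beta$ be real analytic. Let $S\in X_\infty$ and let
$u^+$ be optimal for $(\tau,S)$, with trajectory $S^+(\cdot)$. Then
$u^+:(\tau,T)\to C(\Gamma)$ is real analytic. Moreover, for every $t\in(\tau,T)$:
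\begin{enumerate}
\item the restriction of $u^+$ is the only optimal control for $(t,S^+(t))$, and the only
bounded control which satisfies~(\ref{feed}) from this initial condition;
\item $W(t,\cdot):X\to\R$ is Fr\'echet differentiable at $S^+(t)$, and
$u^+(t)=\frac12\partial_\nu\nabla_mW(t,S^+(t))$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Analyticity is proved in Appendix~\ref{A:an}. Let $z$ be optimal for $(t,S^+(t))$. The
concatenation of $u^+$ and $z$ at time $t$ is optimal for $(\tau,S)$, hence analytic, and it
agrees with $u^+$ on $(\tau,t)$. So $z=u^+$ on $(t,T)$. The remaining statements follow from
Theorems~\ref{T:der} and~\ref{T:feed}.
\end{proof}

\section{The regulator problem for the Westervelt equation}

Let $k\ne0$. A pair $(u,v)\in L^2(\Sigma)\times L^2(Q)$ is \emph{admissible} for $(\tau,S)$
if~(\ref{weak}) holds, with $v-kv^2$ in place of $\beta(v)$, for every test function. We
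impose nothing else: $v$ may be unbounded, $1-2kv$ may change sign, and $u$ need not
determine $v$.

Let $\beta$ be the $C^1$ function which equals $v-kv^2$ for $|kv|\le1/4$ and is affine on
the two remaining half lines. It satisfies Assumption~\ref{ass}. In this section $W$ is its
value function. We fix any $\gamma\in(0,\alpha]$, put $\rho(x)=\dist(x,\Gamma)$ and define
\[
\|\varphi\|_*=\|\varphi\|_\infty+\sup\rho(x)^\gamma
\frac{|\varphi(t,x)-\varphi(s,y)|}{(|x-y|+|t-s|^{1/2})^\gamma}.
\]
The supremum is over the points of $Q$ with $|x-y|+|t-s|^{1/2}<\rho(x)/4$. This is an algebra
norm. We use it also for functions of $x$ alone, and for states. The state~(\ref{data}) is
small in this norm if $v_0$ is small in $C^\gamma(\overline\Omega)$ and $v_1$ is small in
$L^\infty(\Omega)$. No compatibility condition is required.

\begin{Theorem}\label{T:west}
There are positive numbers $\eps_0$, $C$, $\sigma$, which depend only on $\Omega$, $k$ and
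$\gamma$, such that the following holds for $0\le\tau<T\le\infty$ and for $S,\tilde S$ in
$\mathcal O=\{\|S\|_*\le\eps_0\}$.
\begin{enumerate}
\item\label{w1} Exactly one admissible pair $(u^+,v^+)$ minimizes $\|v\|_2^2+\|u\|_2^2$. Its
cost is $W(\tau,S)$, and every admissible pair satisfies
\[
\|v\|_2^2+\|u\|_2^2\ge W(\tau,S)+\|u-u^+\|_2^2+\tfrac12\|v-v^+\|_2^2 .
\]
Moreover $|kv^+|\le1/4$ and $\|u^+\|_{C^\alpha}+\sup_t\|S^+(t)\|_*\le C\|S\|_*$.
\item\label{w2} $W(\tau,\cdot)$ is convex on $\mathcal O$ and differentiable at its points,
and
\[
0\le W(\tau,\tilde S)-W(\tau,S)-\la\tilde S-S,\nabla W(\tau,S)\ra\le C|\tilde S-S|^2 .
\]
\item\label{w3} $B^*\nabla W$ exists at every point of $[0,T)\times\mathcal O$, and
\[
\|B^*\nabla W(\tau,\tilde S)-B^*\nabla W(\tau,S)\|_\infty\le C|\tilde S-S|^\sigma .
\]
Among the admissible pairs with $u$ bounded and $|kv|\le1/4$, the optimal pair is the only
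one which satisfies the feedback law~(\ref{feed}).
\end{enumerate}
\end{Theorem}

The proof rests on a pointwise bound, proved in Appendix~\ref{A:west}.

\begin{Lemma}\label{L:west}
If $\|S\|_*$ is small enough, every optimal control for the law $\beta$ satisfies
\[
\sup_t\|S^+(t)\|_*+\|v^+\|_*+\|(q^+)'\|_*\le C\|S\|_* .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{T:west}]
Let $(u^+,v^+)$ be optimal for the law $\beta$, and write $q=q^+$. If $\eps_0$ is small,
then~(\ref{gain}) and Lemma~\ref{L:west} give $|kv^+|\le1/4$, so that the pair is admissible.
Since $r''=r-q-q'$, they also give
\[
|2kr''|\le1/2\quad\mbox{in }Q .
\]

We claim that $q$ can be used in~(\ref{weak}) for every admissible pair $(u,v)$. Take a
smooth average of $q$ over the times $[t+1/n,t+2/n]$, apply $e^{A/n}$, and multiply by a
cutoff $\chi(t/n)$ with $\chi=1$ near $0$. We obtain test functions $q_n\to q$ in $\HH$,
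with $q_n$ and $q_n'$ uniformly bounded. So the $r_n''$ are uniformly bounded and converge in
$L^2$. As $v^2\in L^1(Q)$, the claim follows by dominated convergence.

Let $(u,v)$ be admissible for $(\tau,\tilde S)$ and put $w=v-v^+$. The difference of the
nonlinear terms is $(1-2kv^+)w-kw^2$. We subtract the two identities~(\ref{weak}) and
use~(\ref{adj}) and~(\ref{pmp}):
\[
\la w,v^+\ra+\la u-u^+,u^+\ra=\la\tilde S-S,\pi(q)\ra+k\int_Qr''w^2 .
\]
Therefore
\begin{equation}\label{calib}
\|v\|_2^2+\|u\|_2^2=W(\tau,S)+2\la\tilde S-S,\pi(q)\ra+\|u-u^+\|_2^2+\int_Q(1+2kr'')w^2 .
\end{equation}

For $\tilde S=S$ this proves statement~\ref{w1}. It also shows that the optimal control for
the law $\beta$ is unique, because every such control gives an admissible pair. By
Theorem~\ref{T:der}, $\nabla W(\tau,S)=2\pi(q)$ and $B^*\nabla W(\tau,S)=-2u^+(\tau)$.

Let $\mathcal R$ be the middle term in statement~\ref{w2}. We apply~(\ref{calib}) to the
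optimal pair of $\tilde S$ and get $\mathcal R\ge\|\tilde u^+-u^+\|_2^2$. Then we apply it to
the solution with data $(\tilde S,u^+)$, which is admissible by Theorem~\ref{T:wp} when
$\eps_0$ is small. This gives $\mathcal R\le\frac32\|w\|_2^2\le C|\tilde S-S|^2$.
Statement~\ref{w2} follows, and so does $\|\tilde u^+-u^+\|_2\le C|\tilde S-S|$.
Interpolation with the $C^\alpha$ bounds gives the estimate in statement~\ref{w3}. The last
assertion follows from Theorem~\ref{T:feed}.
\end{proof}

\section{Relation to earlier work and closing comments}\label{sec:comp}

The linear problem was studied in~\cite{Bu} with a cost which penalizes $u'$, and
in~\cite{LPT,P} with the cost~(\ref{cost}). The reduction to an equation with memory is taken
from~\cite{P}, where it is traced back to work on the Moore--Gibson--Thompson equation such
as~\cite{DP}. A related change of unknowns is classical in nonlinear
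viscoelasticity~\cite{Pe}. The plan of deriving the feedback from the dissipation inequality
is also that of~\cite{P}. Theorem~\ref{T:diss} computes the defect of this inequality for
the nonlinear system.

The Westervelt equation has been solved for small data in Sobolev spaces in~\cite{KL,MW},
and with regular Dirichlet data in~\cite{KLV}. A recent result for data which are small in
$W^{1,q}$ is~\cite{BW}. Its boundary optimal control was studied in~\cite{CKV} with regular
Neumann controls in open loop form, and in~\cite{CK} with a state constraint which prevents
degeneracy. The feedback with $L^2$ controls in~\cite{BL} concerns the linear
Moore--Gibson--Thompson equation; see also the survey~\cite{Ka}. We know of no earlier
optimal feedback synthesis for~(\ref{eq}) with a nonlinear $\beta$ and $L^2$ Dirichlet
controls.

Several of our arguments have models elsewhere.
\begin{itemize}
\item Duality with the secant coefficient is the classical method for uniqueness in the
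filtration equation~\cite{Va}.
\item Formulas of the type~(\ref{dansk}), and the synthesis from a nonsmooth value function,
are known in finite dimension~\cite{CS} and for semilinear systems with distributed
control~\cite{CF}. Hamilton--Jacobi equations for Dirichlet control of parabolic equations
with a linear principal part are studied in~\cite{CT}. The uniqueness proof in
Theorem~\ref{T:hjb} follows the method of Dini, or minimax, solutions~\cite{Su}.
\item Uniqueness of the continuation of an optimal trajectory is classical in finite
dimension~\cite{CS}. For potential mean field games it is obtained in~\cite{BC} from a
uniqueness theorem for the forward--backward system. We use analyticity in time instead,
through the parameter trick of~\cite{An} in the localized form of~\cite{EPS}.
\item The idea that a bound on the adjoint state certifies global optimality appears
in~\cite{ADH} for semilinear elliptic problems.
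\end{itemize}
What makes these arguments work for a quasilinear equation with Dirichlet control is
Lemma~\ref{L:adj}, whose constants do not depend on any modulus of continuity of the
coefficient.

Two questions are left open. For large data we do not prove uniqueness of the optimal
control at the initial time. For the exact Westervelt law we prove nothing outside the ball
$\mathcal O$.

\appendix
\section{Auxiliary estimates and deferred proofs}

\subsection{The proof of Lemma~\ref{L:adj}}\label{A:adj}

Let $q\in\HH$ solve~(\ref{adj}) and let $\eta>0$. We multiply by
$M=r''-2r'+\eta r=-q'-r'+\eta r$ and put
\[
E=\tfrac12\|\nabla q\|^2+\tfrac{1+\eta}2\|\nabla r\|^2+\|r'\|^2-\eta\la r,r'\ra .
\]
The result is
\[
-E'+\la ar'',r''\ra+\|\nabla r'\|^2-\eta\|r'\|^2+\eta\|\nabla r\|^2
=\la f,M\ra-\la(a-1)r'',\eta r-2r'\ra .
\]
We fix $\eta$ small. Then $E$ and the sum of the last three terms on the left are both
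equivalent to $\|\nabla r\|^2+\|\nabla r'\|^2$. For $p>\max\{d,2\}$ and
$\varphi\in H^1_0(\Omega)$, the H\"older and Sobolev inequalities give
\[
\|(a-1)\varphi\|^2\le C\|a-1\|^{4/p}\|\nabla\varphi\|^2
\le\bigl(\delta+C_\delta\|a-1\|^2\bigr)\|\nabla\varphi\|^2 .
\]
With $\delta$ small we obtain
\begin{equation}\label{lyap}
-E'+c\bigl(E+\|r''\|^2\bigr)\le C\|a(t)-1\|^2E+C\|f(t)\|^2 .
\end{equation}
Since $E(t)\to0$ at infinity, Gronwall's lemma yields
\begin{equation}\label{Eest}
E(t)\le C_R\int_t^\infty e^{-c(s-t)}\|f(s)\|^2\dd s .
\end{equation}
So $q=0$ for $t\ge T$. Integration of~(\ref{lyap}) bounds $r''$ and $r'$ in $L^2$. As
$q'=r'-r''$ and $\Delta q=ar''-f$, we get $\|q\|_\HH\le C_R\|f\|_2$. For $a=1$ a solution is
found by expansion in the eigenfunctions of $A$. The method of continuity along
$1+s(a-1)$ gives existence in general.

Let $f$ be bounded. By the estimate just proved we may assume that $f=0$ for large $t$. The
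Picard iterates for the second form of~(\ref{adj}) converge in $L^\infty$, by
statement~\ref{K1} of Theorem~\ref{T:K}. So $q$ is bounded, and statement~\ref{K2} gives
$\kr q\le C(\|f\|_\infty+\|q\|_\infty)$. By~(\ref{Eest}),
$\sup_t\|q(t)\|\le C_R\|f\|_\infty$. We absorb $\|q\|_\infty$ by means of~(\ref{interp}) and
find $\kr q\le C_R\|f\|_\infty$. The third inequality in~(\ref{adjest}) follows from the
first two and from~(\ref{interp}) on $\Gamma$.

Finally, $q[a_n,f_n]-q[a,f]=q[a_n,f_n-f+(a-a_n)r'']$, and this source tends to zero in $L^2$.
The uniform convergence of the normal derivatives follows again from~(\ref{interp}).\qed

\subsection{The proof of Theorem~\ref{T:wp}}\label{A:wp}

\paragraph{Uniqueness.} On an interval $I=(\tau,\tau+\ell)$ every secant coefficient satisfies
$\|a-1\|_2\le C\sqrt\ell$. We use~(\ref{dual}) with $f=\tilde v-v$, then~(\ref{int}) and the
identity $\frac{\rm d}{{\rm d}t}\|\nabla\omega\|^2=-2\la A\omega,\omega'\ra$ for the
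difference of the two solutions. This gives
\begin{equation}\label{lip}
\|\tilde v-v\|_{L^2(I;H)}+\sup_I|\tilde S(t)-S(t)|
\le C_\ell\bigl(|\tilde S-S|+\|\tilde u-u\|_{L^2(I;U)}\bigr).
\end{equation}
In the rest of the proof we may take $T=\infty$.

\paragraph{Existence.} We call the data \emph{regular} if $S\in X_\infty$,
$\phi(m_\tau)+g_\tau\in C_c^\infty(\Omega)$ and $u\in C_c^\infty((\tau,\infty)\times\Gamma)$.
Regular data are dense in $X\times L^2(\Sigma)$. Bounded data are limits of regular data
with comparable supremum norms: keep $m_\tau$ fixed, and cut off and mollify
$\phi(m_\tau)+g_\tau$ and $u$.

Let the data be regular, let $\bar v\in L^2(I;H)$ and put $a=\beta'(\bar v)$. Consider the
linear problem
\[
az'-\Delta z=a(z-h-Du'),\qquad h'=z-h,\qquad z|_\Gamma=0,
\]
with $h(\tau)$ as in~(\ref{int}) and $z(\tau)=\phi(m_\tau)+h(\tau)\in H^1_0\cap L^\infty$. By
statement~\ref{K1} of Theorem~\ref{T:K}, Picard iteration gives a unique bounded solution.
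Its norms in $L^\infty$ and in $H^1(I;H)\cap L^2(I;\Dom A)$ are bounded independently of
$\bar v$. So the map $\bar v\mapsto v=z+Du-h$ has relatively compact range in $L^2(I;H)$,
and it is continuous by compactness and uniqueness. By Schauder's theorem it has a fixed
point. The fixed point belongs to $H^1(I;H)$ and satisfies $\beta(v)'=A(v+h-Du)$ and
$h'=v-Du$. By~(\ref{int}) it is a solution. Estimate~(\ref{lip}) now gives a solution on
bounded intervals for all data.

For regular data, the function $V=v+g$ solves a problem of the form~(\ref{lin}):
\begin{equation}\label{V}
\beta'(v)V'-\Delta V=m-\beta'(v)(g+A^{-1}m),\qquad V|_\Gamma=u .
\end{equation}

\paragraph{The estimate in $L^2$.} Let the data be regular and $u=0$, so that $m'=\Delta z$
and $z'=v'+v$. Let $\Phi$ and $\Psi$ be the primitives of $\phi$ and $\beta$ which vanish
at $0$, and put $\mathcal E=\frac12\|\nabla z\|^2+\int_\Omega\Phi(m)$. Then
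\[
\mathcal E'=-\la m',v'\ra\le-c\bigl(\|v'\|^2+\|\nabla z\|^2\bigr),\qquad
\la m,z\ra'=-\|\nabla z\|^2+\la m,v'\ra+\la m,v\ra .
\]
For small $\eta$ the function $\mathcal E-\eta\la m,z\ra$ is equivalent to $\mathcal E$ and
its derivative is at most $-c_\eta\mathcal E$. So $\mathcal E$ decays exponentially.

Next we multiply the second identity by a nonnegative cutoff $\chi\in C_c^\infty(\tau,\tau+1)$
and use $\la m,v'\ra=\frac{\rm d}{{\rm d}t}\int_\Omega\Psi(v)$. By~(\ref{lip}) we get
$\int\chi\,\mathcal E\dd t\le C|S|^2$. Since $|S(t)|^2\le C\mathcal E(t)$, there is a fixed
$\ell$ such that $|S(\tau+\ell)|\le|S|/2$. By density this holds for every $S\in X$, when
$u=0$.

For a general control let $t_j=\tau+j\ell$ and $I_j=(t_j,t_{j+1})$. We compare with the
uncontrolled motion on each $I_j$ by means of~(\ref{lip}):
\begin{equation}\label{iss}
\begin{gathered}
|S(t_{j+1})|\le\tfrac12|S(t_j)|+C\|u\|_{L^2(I_j;U)},\\
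\|v\|_{L^2(I_j;H)}+\sup_{I_j}|S(t)|\le C\bigl(|S(t_j)|+\|u\|_{L^2(I_j;U)}\bigr).
\end{gathered}
\end{equation}
Summation of the squares gives the estimate in statement~\ref{wp1}. The Lipschitz property
then follows from~(\ref{dual}) and Lemma~\ref{L:adj}.

\paragraph{The estimate in $L^\infty$.} It suffices to consider regular data. Let
$N=\|S\|_\infty+\|u\|_\infty$, let $t_*\ge\tau+1$ and put
$M=\sup_{[\tau,t_*]}\|S(t)\|_\infty<\infty$. By~(\ref{iss}), $|S(t)|\le CN$, and the $L^2$
norm of $V$ on unit time intervals is at most $CN$.

In~(\ref{V}) we split $V=V_1+V_2$, where $V_1$ has zero source and $V_2$ has zero initial
and boundary data. By Theorem~\ref{T:K}, $\|V_1\|_\infty\le CN$ and
$\|V_2\|_{C^\alpha}\le CM$ on $[\tau,t_*]$. So~(\ref{interp}), applied to $V_2=V-V_1$, gives
$\|V\|_\infty\le\eps M+C_\eps N$. In the same way
$\|A^{-1}m(t)\|_\infty\le\eps M+C_\eps N$, and then~(\ref{sys}) gives the same bound for $g$.
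Hence $M\le C\eps M+C_\eps N$, and $M\le CN$.

\paragraph{Continuity in time.} Let $0\le\chi\in C_c^\infty(\Omega)$. For regular data, the
inequality $V\Delta V\le\frac12\Delta(V^2)$ gives
\[
\frac{\rm d}{{\rm d}t}\int_\Omega\chi\,[\Phi(m)+mg]
=\int_\Omega\chi\,[V\Delta V+Vm+mg']\le C_{\chi,N}.
\]
We integrate from $\tau$ and pass to the limit, so that the integrated inequality holds for
all bounded data. As $t\to\tau^+$ we have $m(t)\rightharpoonup m_\tau$ and $g(t)\to g_\tau$
in $H$. So $\limsup\int\chi\Phi(m(t))\le\int\chi\Phi(m_\tau)$. The function $\Phi$ is
uniformly convex and $m$ is bounded, hence $m(t)\to m_\tau$ in $H$. Any time can be taken as
the initial time, so statement~\ref{wp2} is proved.

If $u$ is H\"older continuous, its approximations can be chosen with uniform H\"older bounds
away from $t=\tau$. By~(\ref{V}) and statement~\ref{K3} of Theorem~\ref{T:K}, $V$ is locally
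H\"older continuous on $(\tau,T)\times\overline\Omega$. Since $g'$ is bounded,
statement~\ref{wp3} follows.\qed

\subsection{Analyticity of the optimal controls}\label{A:an}

Let $E_0=L^\infty(\Omega)$ and let $E_1=A^{-1}E_0$, with the norm $\|A\varphi\|_\infty$. The
embedding $E_1\subset C^1(\overline\Omega)$ is compact, so
\begin{equation}\label{ehr}
\|D\partial_\nu\varphi\|_{E_0}\le\eps\|\varphi\|_{E_1}+C_\eps\|\varphi\|_{E_0}.
\end{equation}
We omit the superscript $+$. By~(\ref{int}), (\ref{adj}) and~(\ref{pmp}), the vector
$Y=(\omega,q,g,r)$ solves on $(\tau,T)$ an autonomous system $Y'=\mathcal G(Y)$:
\begin{equation}\label{ham}
\begin{aligned}
\omega'&=\phi(A\omega)+\omega+g-D\partial_\nu q, & g'&=-g-\omega,\\
q'&=-\phi'(A\omega)\bigl(Aq+\phi(A\omega)\bigr)-q+r,\qquad & r'&=r-q .
\end{aligned}
\end{equation}
We put $\mathbb E_1=E_1^2\times E_0^2$ and $\mathbb E_0=E_0^4$. Fix $t_0\in(\tau,T)$, and let
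$b=\phi'(m(t_0))$ and $L=bA$, with domain $E_1$. In this subsection constants may depend on
the trajectory and on $t_0$.

\paragraph{The operator $L$ is sectorial in $E_0$.} Let ${\rm Re}\,s\ge0$, $s\ne0$ and
$f\in E_0$. Let $\varphi\in H^1_0(\Omega)$ solve $s\varphi/b-\Delta\varphi=f/b$. We multiply
by $\psi^2\bar\varphi$, where $\psi=\exp(-\kappa|s|^{1/2}|x-x_0|)$ and $\kappa$ is small,
and find
\[
|s|^2\int\psi^2|\varphi|^2\le C\int\psi^2|f|^2\le C|s|^{-d/2}\|f\|_\infty^2 .
\]
By Kato's inequality, the extension of $|\varphi|$ by zero satisfies
$-\Delta|\varphi|\le C\|f\|_\infty$ in $\R^d$. The mean value inequality on the ball with
centre $x_0$ and radius $|s|^{-1/2}$ gives $|s|\,\|\varphi\|_\infty\le C\|f\|_\infty$. So $L$
is sectorial~\cite[Prop.~2.1.11]{Lu}.

\paragraph{The solution operators.} Let $I=[t_0-\delta,t_0+\delta]\subset(\tau,T)$ with
$\delta\le1$, and let $\theta\in(0,1)$. We denote by $\CC(E)$ the space $C^\theta(I;E)$ with
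the norm $\sup\|f\|+\delta^\theta[f]_\theta$. We use maximal H\"older
regularity~\cite[Thm.~4.3.1]{Lu}: if $L$ is sectorial, and $f$ is of class $C^\theta$ and
vanishes at the initial time, then the solution of $z'-Lz=f$ with zero initial value has
$z'$ and $Lz$ of class $C^\theta$, with the corresponding estimate.

Call this solution $K_+f$, the initial time being $t_0-\delta$. We continue $f$ as a constant
to an interval of fixed length, and we note that $z$, $z'$ and $Lz$ vanish at $t_0-\delta$.
This gives
\begin{equation}\label{mr}
\|K_+f\|_{\CC(E_1)}+\delta^{-1}\|K_+f\|_{\CC(E_0)}\le C\|f\|_{\CC(E_0)},
\end{equation}
with $C$ independent of $\delta$. The same holds for the solution $K_-f$ of $z'+Lz=f$,
$z(t_0+\delta)=0$, when $f(t_0+\delta)=0$. Integration from $t_0-\delta$, denoted $K_0$, has
norm at most $C\delta$ in $\CC(E_0)$.

\paragraph{H\"older regularity of $Y$.} By Theorems~\ref{T:wp} and~\ref{T:opt}, the functions
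$m$, $g$, $q$, $r$ are of class $C^{\theta_0}$ near $t_0$ with values in $E_0$, for some
$\theta_0\in(0,1)$. For $\theta\le\theta_0$ we thus have
\begin{equation}\label{frozen}
\|\phi'(m)-b\|_{\CC(E_0)}\le C\delta^{\theta_0}.
\end{equation}
Let $\zeta(t)=\zeta_0((t-t_0)/\delta)$, where $\zeta_0\in C_c^\infty(-1,1)$ equals $1$ on
$[-\frac12,\frac12]$. The function $z=\zeta q$ solves $z'+\phi'(m)Az=f$ with a compactly
supported $f\in C^{\theta_0}(I;E_0)$. Take $\theta=\theta_0$ and $\delta$ small. The map
$z\mapsto K_-\bigl(f+(b-\phi'(m))Az\bigr)$ is a contraction on
$\{z\in\CC(E_1):z(t_0+\delta)=0\}$. Its fixed point is $\zeta q$, by uniqueness
for~(\ref{lin}) with time reversed. So near $t_0$ the function $Y$ is of class
$C^{\theta_0}$ in $\mathbb E_1$, and by~(\ref{ham}) it is of class $C^1$ in $\mathbb E_0$.

\paragraph{Analyticity.} Now take $\theta<\theta_0$, and give $\CC(\mathbb E_1)$ the norm
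$\|Z\|_{\CC(\mathbb E_1)}+\delta^{-1}\|Z\|_{\CC(\mathbb E_0)}$. Let $\chi$ be smooth,
supported in $|t-t_0|<\delta/2$, with $\chi(t_0)=1$. For small real $\lambda$ put
\[
Z_\lambda(t)=Y(t+\lambda\chi(t))-Y(t).
\]
Since $\theta<\theta_0$, we have $Z_\lambda\to0$ in $\CC(\mathbb E_1)$ as $\lambda\to0$. Let
$\mathcal L={\rm diag}(L,-L,0,0)$ and $K={\rm diag}(K_+,K_-,K_0,K_0)$. The function
$Z_\lambda$ is supported where $\zeta=1$, so it solves
\[
Z=\mathcal T(\lambda,Z):=K\zeta\bigl[(1+\lambda\chi')\mathcal G(Y+Z)-\mathcal G(Y)-\mathcal LZ\bigr].
\]
We have $\mathcal T(0,0)=0$. The map $\mathcal T$ is analytic near $(0,0)$, because
$\CC(E_0)$ is a Banach algebra and $\phi$ is holomorphic near an interval which contains the
range of $m$.

Consider the matrix of operators
$\partial_Z\mathcal T(0,0)=K\zeta(\mathcal G'(Y)-\mathcal L)$ as $\delta\to0$. By~(\ref{mr}),
$K\zeta$ is uniformly bounded. The terms which contain $(\phi'(m)-b)A$ tend to zero
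by~(\ref{frozen}). The terms which are bounded operators in $E_0$ are $O(\delta)$, by the
choice of the norm. The term $D\partial_\nu$ tends to zero by~(\ref{ehr}). There remains one
uniformly bounded entry $\mathcal N$, which maps the component $\omega$ to the component $q$,
so that $\mathcal N^2=0$. Hence the identity minus $\partial_Z\mathcal T(0,0)$ is invertible
for small $\delta$.

By the analytic implicit function theorem, $\lambda\mapsto Z_\lambda$ is analytic near $0$.
So is $Z_\lambda(t_0)=Y(t_0+\lambda)-Y(t_0)\in\mathbb E_1$, and therefore
$u^+=\partial_\nu q$ is analytic at $t_0$.\qed

\subsection{The proof of Lemma~\ref{L:west}}\label{A:west}

We omit the superscript $+$ and assume $\|S\|_*\le1$. By Theorems~\ref{T:wp}
and~\ref{T:opt}, the function $V$ and the source in~(\ref{V}) are bounded by $C\|S\|_*$. The
regular approximations of the data can be chosen with $\|V(\tau)\|_*\le C\|S\|_*$, by cutting
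off at distance $1/n$ from $\Gamma$ and mollifying at a smaller scale. We apply the interior
Krylov--Safonov estimate, in the form which holds up to the initial time for H\"older initial
values~\cite[Ch.~VII]{Lie}, on balls of radius $\rho(x)/2$. After rescaling it gives
$\|V\|_*\le C\|S\|_*$. Moreover
\[
g(t)=e^{\tau-t}g_\tau-\int_\tau^te^{s-t}A^{-1}m(s)\dd s,
\]
where $A^{-1}m(s)$ is Lipschitz in $x$. Hence $\|g\|_*+\|v\|_*+\|m\|_*\le C\|S\|_*$.

For $F\in L^2(Q)$ let $\mathcal MF=z'$, where $z(t)=\int_t^Te^{(s-t)A}F(s)\dd s$. The
operator $\mathcal M$ is bounded in $L^2(Q)$. We claim that
\begin{equation}\label{Mstar}
\|\mathcal MF\|_*\le C\|F\|_* .
\end{equation}
Fix $(t,x)\in Q$, and put $\varrho=\rho(x)/4$ and $t_1=\min\{t+4\varrho^2,T\}$. We must bound
the rescaled $C^\gamma$ norm of $z'$ on the set
$\{(s,y)\in Q:\ |s-t|<\varrho^2,\ |y-x|<\varrho\}$. Split $z=z_1+z_2$, where $z_1$ has the
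source $F1_{\{s<t_1\}}$.

We have $z_1(t_1)=0$, and $|z_1|\le C\varrho^2\|F\|_\infty$ for $s\ge t-\varrho^2$. The local
Schauder estimate on $B(x,2\varrho)$, up to the time $t_1$ at which the zero Cauchy datum is
given~\cite[Ch.~IV, \S10]{LSU}, yields the required bound for $z_1'$.

If $z_2\neq0$ then $t_1=t+4\varrho^2$. The function $Ae^{sA}\varphi$ vanishes on $\Gamma$,
and $\|\nabla Ae^{sA}\varphi\|_\infty\le Cs^{-3/2}\|\varphi\|_\infty$ for all
$s>0$~\cite[Chs.~2, 3]{Lu}. So for $s\le t+2\varrho^2$ and $y\in B(x,2\varrho)$,
\[
|z_2'(s,y)|\le C\rho(y)\|F\|_\infty\int_{2\varrho^2}^\infty\lambda^{-3/2}\dd\lambda
\le C\|F\|_\infty .
\]
In this region $z_2'$ solves the backward heat equation, and interior estimates bound its
H\"older norm. This proves~(\ref{Mstar}).

For small $\|S\|_*$ we have $a=\beta'(v)=1-2kv$, and~(\ref{adj}) reads
\[
q'=\mathcal MF-2k\,\mathcal M(vq'),\qquad F=v+a(q-r).
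\]
By~(\ref{gain}) and the first part of the proof, $\|F\|_*\le C\|S\|_*$. If $\|S\|_*$ is small,
the Neumann series for $q'$ converges both in $L^2(Q)$ and in the norm $\|\cdot\|_*$. Hence
$\|q'\|_*\le C\|S\|_*$.\qed

\end{document}
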